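# Task Shift: The Sharp Threshold for Support Recovery from a Minimum-Norm Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum-norm interpolator trained on binary labels is usually a poor regressor. LaBonte, Lai and Muthukumar showed that its weights can nevertheless reveal the support of a sparse signal, after which a few regression examples suffice. Their theorem needs a diagonal covariance with a long tail, a support among the leading coordinates, and sparsity $t\ll\sqrt n$. We remove these assumptions. For every known Gaussian covariance, a linear correction of the weights recovers any support once $D\beta_{\min}\gtrsim\log d$. Here $\beta_{\min}$ is the share of the signal carried by the weakest feature, and $D$ is an effective sample size, of order $n$ in their setting. For every diagonal covariance we find the exact threshold,
$$D\beta_{\min}=(\pi-2+2\eta)\big(\sqrt{\log d}+\sqrt{\log t}\big)^2,$$
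where $\eta\in[0,1]$ measures the attenuation of the signal. Above it, the corrected weights identify the support. Below it, no postprocessing of the weights does. Both results rest on a lemma that bounds the law of the interpolator, on all events, by a polynomial multiple of a Gaussian mixture.

## 1 Introduction

A trained model is often reused for a harder task than the one it was trained on. LaBonte, Lai and Muthukumar (2025), henceforth LLM, call this *task shift*. They study it for the minimum $\ell_2$-norm interpolator (MNI) $\hat\theta$ of $n$ labels $\operatorname{sign}(x_i^\top\theta^\star)$ in dimension $d\gg n$. Their main positive theorem says that the support of a $t$-sparse $\theta^\star$ can be read from $\hat\theta$. Least squares on that support then solves the regression task with few examples.

Their theorem assumes that the covariance is diagonal and has large effective rank beyond an index $k^\star\le n/c$. It also assumes that the support lies in the first $k^\star$ coordinates and that $t\ll n^{1/2-\epsilon}$. Other supports are treated for two particular ensembles, with $t\ll n^{1/4-\epsilon}$. This leaves a basic question open:

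*How many binary labels are needed before the weights of the classifier determine the support of the regression signal?*

**Our contributions.** We answer this question in terms of an effective sample size $D$ and the share $\beta_{\min}$ of the weakest feature.

- For **every covariance, support and sparsity level**, the support can be recovered from $\hat\theta$ and the covariance once $D\beta_{\min}\gtrsim\log d$ (Theorem 5). The coordinate bounds of LLM (their Appendix F) separate the support when $n\beta_{\min}\gg t^2\log d$. Since $D\asymp n$ in their setting, we save a factor $t^2$. A diagonal covariance need not be known, and neither need $t$.
- For every diagonal covariance we find the **sharp threshold**, including its constant (Theorem 6). The lower bound holds for every function of the weights, even one that knows the covariance and $t$.
- We give a few-shot guarantee with **no sparsity or spectral assumption** (Theorem 8), in a direction that LLM list as open. The noise in $m$ regression examples contributes $O(1/m)$ to the risk.

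The main tool is Lemma 4. It transfers every event of sufficiently small polynomial probability from a Gaussian sequence model to the MNI. Since the event is arbitrary, the lemma yields impossibility results as well as guarantees.

### 1.1 Related work

The analysis of LLM develops the leave-one-out methods of Bartlett et al. (2020) and Muthukumar et al. (2021), which we also use in Appendix B.2. Wang and Leng (2016) proposed ranking the coordinates of the regression MNI for variable screening. Their sufficient conditions depend polynomially on the condition number.

The effective regularization $\kappa$ used below appears in the risk formulas of Hastie et al. (2022) and Cheng and Montanari (2024). The result closest to Lemma 4 is due to Han and Xu (2023), who describe the regression MNI as a ridge estimator in a Gaussian sequence model. They assume $d\asymp n$ and bounds on the spectrum, and they control Lipschitz functions to accuracy about $d^{-1/4}$. We need accuracy $\sqrt{\log d/D}$, arbitrary events and spectra, and binary labels. Our linear correction is the debiasing map for ridge estimators; see Bellec and Zhang (2023) and Han and Xu (2023). Bellec (2022) treats debiasing in single-index models with bounded $d/n$. The view of a nonlinear label as a scaled linear label plus noise goes back to Brillinger (1982).

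The boundary $\sqrt{2\log d}+\sqrt{2\log t}$ is known for the Gaussian sequence model (Butucea et al., 2018), and Genovese, Jin and Wasserman (2009) study the corresponding phase diagram in regression. Our density calculation is of Kac–Rice type. Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025) apply such formulas to empirical risk minimization with $d\asymp n$, up to factors $e^{o(n)}$. Like the latter, we work with primal and dual variables on a constraint manifold. Our loss is polynomial for every spectrum.

## 2 Preliminaries

**Notation.** We write $\|\theta\|_\Sigma=\|\Sigma^{1/2}\theta\|$. The symbols $c,C$ denote positive constants that may change between lines. They are universal unless stated otherwise. Throughout, $\xi\sim\mathcal N(0,I_d)$.

### 2.1 Minimum-norm interpolating estimators

Let $d>n$, let $\Sigma\succ0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $X=Z\Sigma^{1/2}$, where $Z\in\mathbb R^{n\times d}$ has independent standard Gaussian entries. The signal $\theta^\star\ne0$ has support $\mathcal S$ of size $t$. The regression risk is $L(\theta)=\|\theta-\theta^\star\|_\Sigma^2$. Set
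$$u=\Sigma^{1/2}\theta^\star/\|\theta^\star\|_\Sigma,\qquad g=Zu.$$

The training pairs $(x_i,y_i)$ are independent and identically distributed, with $y_i\in\{\pm1\}$. We assume that $\mathbb P(y_i=1\mid x_i)$ is a function of $g_i$, called the link, and that $\mu:=\mathbb E[g_iy_i]>0$. Always $\mu\le\sqrt{2/\pi}<0.8$. The labels $y_i=\operatorname{sign}(g_i)$ of LLM have $\mu=\sqrt{2/\pi}$. The classification MNI is
$$\hat\theta=X^\top\alpha,\qquad \alpha=A^{-1}y,\qquad A=XX^\top .$$

### 2.2 Effective sample size and signal structure

**Definition 1 (Effective sample size).** For $k>0$ let $Q_k=\Sigma(\Sigma+kI)^{-1}$. Let $\kappa$ solve $\operatorname{Tr}Q_\kappa=n$, put $Q=Q_\kappa$, and define $D=\operatorname{Tr}Q(I-Q)$.

**Lemma 2.** We have $D\le\min(n,d-n)$. Moreover:

1. If $\sum_{j>k}\lambda_j\ge bn\lambda_{k+1}$ for an integer $k$ and some $b>1$, then $D\ge(1-1/b)(n-k)$.
2. If $\lambda_j=j^{-a}$ with $a\geq 0$ and $d\ge2n$, then $D\ge n/(2+2\cdot4^a)$.

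Lemma 2 is proved in Appendix D. Part 1 gives $D\asymp n$ under the assumption $k^\star\le n/c$ of LLM, with $c>1$. Part 2 includes the exponents $a\ge2$, which violate that assumption.

**Definition 3 (Shares and attenuation).** Define
$$\beta_j=\frac{\theta_j^{\star2}}{(\Sigma^{-1})_{jj}\|\theta^\star\|_\Sigma^2},\qquad \beta_{\min}=\min_{j\in\mathcal S}\beta_j,\qquad \eta=\|(I-Q)u\|^2,\qquad \tau^2=1-\mu^2+\mu^2\eta .$$

Thus $\beta_j$ is the fraction of the variance of $x^\top\theta^\star$ that cannot be explained without feature $j$. For diagonal $\Sigma$ we order the coordinates so that $\Sigma_{jj}=\lambda_j$. Then $\beta_j=u_j^2$, as in LLM. Note that $\eta\in[0,1]$ and $\tau^2\in[0.36,1]$.

## 3 Gaussian domination

Our key lemma says that $\Sigma^{1/2}\hat\theta$ behaves like $Q(\mu u+\tau\xi/\sqrt D)$. We state it conditionally on $(g,y)$.

The comparison mixes over the regularization $k$ and the noise level $\sigma$. Let $\Pi$ be the product of $dk/k$ on $\{|\log(k/\kappa)|\le1\}$ and counting measure on $\{\sigma\in e^{\mathbb Z/d}:1/4\le D\sigma^2\le2\}$. This measure does not depend on the signal, and its mass is at most $4d$.

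**Lemma 4 (Gaussian domination).** For each $K\geq 1$ there are $c,C$, depending only on $K$, such that the following holds. Let $\log d\le\ell\le cD$ and $\delta=\sqrt{\ell/D}$. Fix a unit vector $u$, a number $\mu\in[0,0.8]$, and $g,y\in\mathbb R^n$ with
$$\max\big\{|\,\|g\|^2/n-1|,\ |\,\|y\|^2/n-1|,\ |g^\top y/n-\mu|\big\}\le K\delta. \tag{1}$$
Let $Z=gu^\top+W$, where the rows of $W$ are independent $\mathcal N(0,I-uu^\top)$. There is an event $\mathcal G$ of probability at least $1-Ce^{-\ell}$ with two properties.

(a) Let $\mathcal W=\{(k,\sigma):|\log(k/\kappa)|\le C\delta,\ |D\sigma^2-\tau^2|\le C\delta\}$. For every Borel set $B\subseteq\mathbb R^d$,
$$\mathbb P\big(\Sigma^{1/2}\hat\theta\in B,\ \mathcal G\big)\le e^{C\ell}\int_{\mathcal W}\mathbb P\big(Q_k(\mu u+\sigma\xi)\in B\big)\,d\Pi(k,\sigma).$$

(b) Let $\alpha_0$ be the projection of $\alpha$ onto $\operatorname{span}(g,y)$. On $\mathcal G$,
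$$\big|D\kappa^2\|\alpha\|^2-\tau^2\big|\le C\delta,\qquad \Big\|\kappa\alpha_0-\frac{y-\mu(u^\top Qu)g}{n}\Big\|\le\frac{C\delta}{\sqrt n}.$$

Lemma 4 is proved in Appendix A. In the model of Section 2.1, $W$ is independent of $(g,y)$. Bernstein's inequality gives (1) with a universal $K$ and probability $1-Ce^{-\ell}$. The lemma therefore also holds unconditionally. When $\ell\asymp\log d$, the factor $e^{C\ell}$ is polynomial in $d$.

## 4 Few-shot task shift

### 4.1 Support recovery by undoing attenuation

Lemma 4 identifies the attenuation of the signal as the matrix $Q$, so we invert it.

> **Algorithm 1 (Support recovery).**
> 1. If $\Sigma$ is diagonal and unknown, replace $\lambda_j$ by $\|Xe_j\|^2/n$, also when computing $\kappa$ and $D$.
> 2. Compute $\check\theta=(I+\kappa\Sigma^{-1})\hat\theta$ and the scores $T_j=\check\theta_j/\sqrt{(\Sigma^{-1})_{jj}}$.
> 3. If $t$ is known, return the $t$ indices with largest $|T_j|$. Otherwise return those with $|T_j|$ above a threshold.

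**Theorem 5 (Arbitrary covariance).** There are universal $c,C_0,C$ such that the following holds for every $\Sigma\succ0$, every $\theta^\star\neq0$ and $\log d\le\ell\le cD$. With probability at least $1-Ce^{-\ell}$,
$$\max_{j\le d}\big|T_j-\mu\operatorname{sign}(\theta_j^\star)\sqrt{\beta_j}\big|\le C_0\sqrt{\ell/D}. \tag{2}$$
If $\ell\geq\log d$ and $\mu^2D\beta_{\min}\ge C\ell$, then Algorithm 1 returns $\mathcal S$ with probability at least $1-Ce^{-\ell}$, using either $t$ or the threshold $2C_0\sqrt{\ell/D}$. This holds whenever $\Sigma$ is known or diagonal.

Theorem 5 is proved in Appendix B.1. When $D\asymp n$ and $\beta_{\min}\asymp1/t$, it allows $t$ of order $n/\log d$, wherever the support lies.

Our main theorem gives the exact constant for diagonal covariances. Define
$$\beta_{\rm crit}=\frac{2\tau^2}{\mu^2D}\big(\sqrt{\log d}+\sqrt{\log t}\big)^2 .$$
For sign labels, $2\tau^2/\mu^2=\pi-2+2\eta$.

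**Theorem 6 (Sharp threshold).** Fix the link and $\epsilon\in(0,1)$. Consider any sequence of diagonal covariances and signals with $D/\log d\to\infty$.

**Upper bound.** If $\beta_{\min}\ge(1+\epsilon)\beta_{\rm crit}$, then Algorithm 1 with known $t$ returns $\mathcal S$ with probability tending to one. If also $d/n\to\infty$, the same holds for unknown $t$ with the threshold
$$\hat\sigma\sqrt{2\gamma\log d},\qquad \hat\sigma^2=\frac1d\sum_{j=1}^dT_j^2,$$
for any fixed $\gamma\in(1,1+\epsilon)$. Neither statement requires $\Sigma$ to be known.

**Lower bound.** Suppose $\beta_{\min}\le(1-\epsilon)\beta_{\rm crit}$, $t\to\infty$ and $t\le d/2$. There is a finite family $\mathcal F$ of signals with the same $t$, $\beta_{\min}$ and $\Sigma$-norm as $\theta^\star$, and with $\max_{\theta\in\mathcal F}\|\theta-\theta^\star\|_\Sigma=o(\|\theta^\star\|_\Sigma)$, such that
$$\sup_{\psi}\ \frac1{|\mathcal F|}\sum_{\theta\in\mathcal F}\mathbb P_\theta\big(\psi(\hat\theta)=\operatorname{supp}\theta\big)\to0 .$$
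The supremum is over all measurable $\psi$, which may depend on $\Sigma$, the link and $\mathcal F$.

Theorem 6 is proved in Appendices B.2 and B.3. All members of $\mathcal F$ have the same $\beta_{\rm crit}$ up to a factor $1+o(1)$, so the threshold is sharp locally around each signal. When $t\to\infty$, the condition $D/\log d\to\infty$ is automatic above the threshold, because $\beta_{\min}\le1/t$.

The spiked ensemble of LLM has $d=n^p$ and $\operatorname{Tr}\Sigma=d$. Its first $n^r$ eigenvalues equal $n^{p-q-r}$ and the others are equal to each other. Here $p>1$, $0\le r<1$ and $0<q<p-r$.

**Corollary 7.** For the spiked ensemble with sign labels,
$$\frac{n\beta_{\rm crit}}{(\sqrt{\log d}+\sqrt{\log t})^2}=o(1)+\begin{cases}\pi-2+2\sum_{j>n^r}\beta_j,& q<1-r,\\ \pi,& q>1-r.\end{cases}$$

Corollary 7 is proved in Appendix D. LLM observed that support recovery can succeed where the MNI itself does not generalize. The corollary quantifies this: passing from no attenuation to complete attenuation raises the threshold only by the factor $\pi/(\pi-2)\approx2.75$.

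### 4.2 Least squares on the recovered direction

Suppose we receive $m$ fresh examples $y_i'=x_i'^\top\theta^\star+\varepsilon_i$, with independent centered noise of variance $\sigma_0^2$. Least squares on the recovered support has risk $O(t\sigma_0^2/m)$ for $m\gg t$, as in LLM, now throughout the range of Theorems 5 and 6.

The corrected weights also estimate the direction of $\theta^\star$, so it is enough to fit one scalar. For a sufficiently large universal $C_1$, let
$$\bar\theta\in\arg\min_\theta\big\{\|\check\theta-\theta\|_\Sigma^2+C_1\|\theta\|_0\,\ell/D\big\}.$$
For diagonal $\Sigma$ this is hard thresholding of the scores, while in general it is a combinatorial problem. Let $\hat\theta_{\rm post}$ be the least-squares fit to the $m$ examples among the multiples of $\bar\theta$.

**Theorem 8.** Let $\Sigma\succ0$ be known, let $\theta^\star\ne0$ be arbitrary, and let $\log d\le\ell\le cD$ and $m\ge3$. With probability at least $1-Ce^{-\ell}$ over the classification data,
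$$\mathbb E\,L(\hat\theta_{\rm post})\le\frac{\sigma_0^2}{m-2}+C\inf_{\theta}\Big\{L(\theta)+\|\theta^\star\|_\Sigma^2\,\frac{\|\theta\|_0\,\ell}{\mu^2D}\Big\},$$
where the expectation is over the regression data.

Theorem 8 is proved in Appendix C. For a fixed link and bounded $\|\theta^\star\|_\Sigma$ and $\sigma_0$, it gives task shift whenever $t\log d=o(D)$ and $m\to\infty$, however slowly. No condition on $\beta_{\min}$ is needed.

## 5 Discussion

For support recovery, the weights of the classification MNI are worth as much as one observation of $\mu u$ in Gaussian noise of variance $\tau^2/D$. Our lower bound concerns the weights, and procedures that return to the labeled data may do better. Three questions remain open: the sharp constant for non-diagonal covariance, recovery when such a covariance is unknown, and non-Gaussian covariates.

# Appendix

## A Key lemma: Gaussian domination

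For $v\in\mathbb R^d$ write $v_u=u^\top v$ and $v_\perp=v-v_uu$. Let $P_\alpha$ be the projection onto $\alpha^\perp\subset\mathbb R^n$. Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$ on the hyperplane containing its argument, either $u^\perp$ or $\alpha^\perp$.

For $\zeta\in\mathbb R^d$ define
$$w=\Sigma\zeta,\qquad s=\|w_\perp\|,\qquad r=y-w_ug,\qquad \mathcal A_\zeta=\{\alpha: g^\top\alpha=\zeta_u,\ y^\top\alpha=\zeta^\top w\}.$$
At the MNI we take $\alpha=A^{-1}y$ and $\zeta=Z^\top\alpha$. Then $w=\Sigma^{1/2}\hat\theta$, $Zw=y$, $r=Ww_\perp$ and $\alpha\in\mathcal A_\zeta$. Finally, let $\Gamma=\|g\|^2\|y\|^2-(g^\top y)^2$.

### A.1 A density bound

**Lemma 9.** Let $d>n\ge3$ and $\Gamma>0$. For every Borel $F\ge0$, the MNI satisfies
$$\mathbb E\frac{F(\alpha,\zeta)}{\det A}\le\Gamma^{-1/2}\int_{\mathbb R^d}\int_{\mathcal A_\zeta}F(\alpha,\zeta)\,\|\alpha\|\,\phi_{\|\alpha\|}(\zeta_\perp)\,\phi_s(P_\alpha r)\,d\alpha\,d\zeta, \tag{3}$$
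where $d\alpha$ is $(n-2)$-dimensional Lebesgue measure.

*Proof.* Almost surely $W$ has rank $n$, and then $A$ is invertible for every $g$. Since $g$ and $y$ are linearly independent, the MNI has $\alpha\ne0$ and $s>0$. By regularity of Radon measures, it suffices to treat continuous $F$ with compact support in $\{\alpha\neq0,\ s>0\}$.

Multiply the left side by a continuous test function $H(g,y)\ge0$ with compact support in $\{\Gamma>0\}$, and integrate over $(g,y)$. At fixed $(g,W)$, substitute $y=A\alpha$. The Jacobian cancels $\det A$, and we obtain
$$\int_{\mathbb R^n}\int_{\mathbb R^n}\mathbb E\big[H(g,Z\Sigma Z^\top\alpha)\,F(\alpha,Z^\top\alpha)\big]\,d\alpha\,dg .$$

For fixed $(g,\alpha)$, the vector $\zeta=Z^\top\alpha$ has $\zeta_u=g^\top\alpha$. Its component $\zeta_\perp=W^\top\alpha$ has density $\phi_{\|\alpha\|}$ and is independent of $P_\alpha W$. Given $\zeta$, the vector $y=Zw$ satisfies $y^\top\alpha=\zeta^\top w$, and $P_\alpha r=P_\alpha Ww_\perp$ has density $\phi_s$. The last display therefore equals
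$$\int HF\,\phi_{\|\alpha\|}(\zeta_\perp)\,\phi_s(P_\alpha r)\;d(P_\alpha y)\,d\zeta_\perp\,d\alpha\,dg,$$
an integral over the zero set of $\Phi(g,y,\alpha,\zeta)=(\zeta_u-g^\top\alpha,\ y^\top\alpha-\zeta^\top\Sigma\zeta)$.

This zero set carries the coarea measure, which is the limit of $(2\varepsilon)^{-2}1\{\|\Phi\|_\infty\le\varepsilon\}$ times Lebesgue measure. We compute it in two ways.

- Solving $\Phi=0$ for $\zeta_u$ and the component of $y$ along $\alpha$ gives $\|\alpha\|^{-1}d(P_\alpha y)\,d\zeta_\perp\,d\alpha\,dg$.
- Solving for the component of $\alpha$ in $\operatorname{span}(g,y)$ gives $\Gamma^{-1/2}\,d\alpha|_{\mathcal A_\zeta}\,d\zeta\,dy\,dg$.

Since $H$ is arbitrary, (3) holds with equality for almost every $(g,y)$. The right side is continuous in $(g,y)$, and the left side is lower semicontinuous by Fatou's lemma. Hence the inequality holds whenever $\Gamma>0$. ∎

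### A.2 Proof of Lemma 4

We choose $c$ last, so we may assume that $\delta$ is small and $D$ is large. Since $\ell\ge\log d$, powers of $d$ are absorbed into $e^{C\ell}$. By (1), $\Gamma\asymp n^2$ and $\|r\|\ge\sqrt\Gamma/\|g\|\gtrsim\sqrt n$.

For $k=\kappa e^\rho$, define
$$\Psi(\rho)=n\log k+\sum_j\log(1+\lambda_j/k).$$
Then $\Psi'(\rho)=n-\operatorname{Tr}Q_k$ and $\Psi''(\rho)=\operatorname{Tr}Q_k(I-Q_k)$. Each term $\lambda_jk/(\lambda_j+k)^2$ has logarithmic derivative in $[-1,1]$ with respect to $\rho$. As $\Psi'(0)=0$, it follows that
$$De^{-|\rho|}\le\Psi''(\rho)\le De^{|\rho|},\qquad \Psi(\rho)-\Psi(0)\ge\tfrac13D\min(\rho^2,|\rho|). \tag{4}$$

**Step 1: crude bounds.** Let $E_n$ be the $n$-th elementary symmetric polynomial of the eigenvalues. Expanding the product $\prod_j(1+\lambda_j/\kappa)$ shows that $E_n\le e^{\Psi(0)}$.

By Cauchy–Binet, $\det A$ is a sum of squares of affine functions of $g$. By rotation invariance, $\mathbb E\det A=a_0+a_1\|g\|^2$ with $a_0,a_1\ge0$. Averaging over standard Gaussian $g$ and using Cauchy–Binet again gives $a_0+na_1=n!\,E_n$. Hence $\mathbb E\det A\le2n!\,e^{\Psi(0)}$.

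The span of the top $n+1$ eigenvectors contains an $n$-dimensional subspace orthogonal to $u$. Thus $A\succeq\lambda_{n+1}GG^\top$ for an $n\times n$ standard Gaussian matrix $G$. Sankar, Spielman and Teng (2006) show that $\mathbb P(\|G^{-1}\|\ge x)\le2.35\sqrt n/x$. Writing $q_j=\lambda_j/(\lambda_j+\kappa)$, we also have
$$1\le D\le\sum_{j\le n}(1-q_j)+\sum_{j>n}q_j=2\sum_{j>n}q_j\le2d\lambda_{n+1}/\kappa .$$
Together with $\mathbb P(\|W\|>3\sqrt d)\le e^{-d/2}$ and Markov's inequality, these bounds show that
$$\mathcal G_0=\big\{\det A\le2e^{\ell}n!\,e^{\Psi(0)},\ \ \|W\|\le3\sqrt d,\ \ \kappa\|\alpha\|\le e^{C\ell}\big\}$$
has probability at least $1-Ce^{-\ell}$.

**Step 2: a random regularization.** Put $\alpha_1=\alpha-\alpha_0$, which is nonzero almost surely by Lemma 9. Define
$$k=\frac{s}{\sqrt n\|\alpha_1\|}=\kappa e^\rho,\qquad \sigma=k\|\alpha\|,\qquad h=w+k\zeta,\qquad \mathcal E=\frac{n\|k\alpha_0-r/n\|^2}{\sigma^2}.$$
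Then $w=Q_kh$ and $k\zeta=(I-Q_k)h$. This choice of $k$ lets us complete a square in (3). On $\mathcal A_\zeta$ we have $\zeta_\perp^\top w_\perp=\alpha_0^\top r$. Therefore
$$\|h_\perp\|^2-\|k\zeta_\perp\|^2=s^2+2k\alpha_0^\top r,\qquad s^2=n\sigma^2-n\|k\alpha_0\|^2 .$$
Since $r\in\operatorname{span}(g,y)$,
$$\|P_\alpha r\|^2\ge\|r\|^2\frac{\|\alpha_1\|^2}{\|\alpha\|^2}=\frac{\|r\|^2s^2}{n\sigma^2}.$$
Combining these three relations gives
$$\frac{\|h_\perp\|^2-\|k\zeta_\perp\|^2}{\sigma^2}-\frac{\|P_\alpha r\|^2}{s^2}\le n-\mathcal E. \tag{5}$$

We now change variables in (3). The vector $\alpha_0$ is determined by $\zeta$. Polar coordinates for $\alpha_1$, with radius $a=s/(\sqrt nk)$, contribute $|S^{n-3}|a^{n-2}d\rho$. Also $\|\alpha\|\phi_{\|\alpha\|}(\zeta_\perp)=\sigma k^{d-2}\phi_\sigma(k\zeta_\perp)$, and at fixed $\rho$ we have $d\zeta=dh/\det(\Sigma+kI)$. The powers of $k$ and this determinant combine to $k^{d-n}/\det(\Sigma+kI)=e^{-\Psi(\rho)}$. By (5), the measure on the right of (3), in the variables $(h,\rho)$, is at most
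$$\Gamma^{-1/2}c_n\,\frac\sigma s\,e^{-\Psi(\rho)}e^{-\mathcal E/2}\phi_\sigma(h_\perp)\,dh\,d\rho,\qquad c_n=\frac{|S^{n-3}|\,e^{n/2}}{n^{(n-2)/2}(2\pi)^{(n-1)/2}} .$$
Here $s$, $\sigma$ and $\mathcal E$ are functions of $(h,\rho)$. Stirling's formula gives $|S^{n-3}|\le C\sqrt n\,(2\pi e/n)^{(n-2)/2}$, and hence $n!\,c_n\le Cn^3$.

Let $\bar\sigma$ be the smallest element of $e^{\mathbb Z/d}$ that is at least $\sigma$. Then $\phi_\sigma\le e\,\phi_{\bar\sigma}$ on $u^\perp$. On $\mathcal G_0$ we have
$$s\gtrsim\sqrt{n/d},\qquad d^{-1/2}\lesssim\bar\sigma\le e^{C\ell+|\rho|},\qquad |h_u|\le e^{C\ell+|\rho|}. \tag{6}$$
The first bound follows from $r=Ww_\perp$. The second follows from $s\le\sqrt n\sigma$ and $\sigma=e^\rho\kappa\|\alpha\|$. For the third, use $h_u=w_u+kg^\top\alpha$ and $|w_u|\|g\|\le\|y\|+\|W\|s$.

Insert the bound on $\det A$, the restrictions (6), and (4). For every Borel $f\ge0$ we obtain
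$$\mathbb E\big[e^{\mathcal E/2}f(h,\rho,\bar\sigma);\mathcal G_0\big]\le e^{C\ell}\int e^{|\rho|-\frac D3\min(\rho^2,|\rho|)}\sum_{\bar\sigma}\int\mathbb E f(h_uu+\bar\sigma\xi_\perp,\rho,\bar\sigma)\,dh_u\,d\rho . \tag{7}$$
The sum and the inner integral run over the ranges in (6), whose total mass is at most $e^{C\ell+2|\rho|}$.

**Step 3: localization.** We apply (7) three times. Each application excludes a part of $\mathcal G_0$ of probability at most $e^{-\ell}$.

First, $f=1$ and Markov's inequality give $\mathcal E\le C\ell$. Second, $f=1\{|\rho|>C\delta\}$ with $C$ large gives $|\rho|\le C\delta$. For such $\rho$, put $M=Q_k(I-Q_k)$. Then $\|Q_k-Q\|\le C\delta$, and (4) gives $\operatorname{Tr}M^2\le\operatorname{Tr}M=D(1+O(\delta))$. Third, $v=h_\perp/\bar\sigma$ satisfies
$$|u^\top Q_kv|+|u^\top Mv|\le C\sqrt\ell,\qquad |v^\top Mv-D|\le CD\delta. \tag{8}$$
Indeed, fix $k$ and any $C'$. By the Gaussian tail bound and the Hanson–Wright inequality, $\xi_\perp$ violates (8) with probability at most $e^{-C'\ell}$ once $C$ is large. Let $\mathcal G$ be the remaining part of $\mathcal G_0$.

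Work on $\mathcal G$ and put $b=\bar\sigma\sqrt D$. The bound on $\mathcal E$ gives
$$\sqrt n\,\|k\alpha_0-r/n\|\le Cb\delta . \tag{9}$$
We have $kg^\top\alpha=h_u-w_u$ and $ky^\top\alpha=h^\top Mh$. Taking inner products of $k\alpha_0-r/n$ with $g$ and $y$, and using (1), we find
$$h_u=\mu+O\big(\delta(1+|w_u|+b)\big),\qquad h^\top Mh=1-\mu w_u+O\big(\delta(1+|w_u|+b)\big).$$
By (8), $w_u=h_u\,u^\top Q_ku+O(b\delta)$. Since $\delta$ is small, the first equation gives $h_u=\mu+O(\delta(1+b))$. By (8) again, the second becomes
$$\mu^2u^\top Q(I-Q)u+b^2=1-\mu^2u^\top Qu+O\big(\delta(1+b^2)\big).$$
As $Q+Q(I-Q)=I-(I-Q)^2$, this says $b^2=\tau^2+O(\delta(1+b^2))$. Consequently
$$b^2=\tau^2+O(\delta),\qquad h_u=\mu+O(\delta),\qquad w_u=\mu\,u^\top Qu+O(\delta). \tag{10}$$

**Step 4: conclusion.** Part (b) follows from (9) and (10), since $k=\kappa(1+O(\delta))$ and $\bar\sigma=\sigma(1+O(1/d))$.

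For part (a), apply (7) to the indicator of
$$\{Q_kh\in B,\ (k,\bar\sigma)\in\mathcal W,\ |h_u-\mu|\le C\delta\}.$$
On this set $\delta^2/\bar\sigma^2\le4\ell$ and $\bar\sigma\le1$, so the $\mathcal N(\mu,\bar\sigma^2)$ density at $h_u$ is at least $e^{-C\ell}$. We may therefore replace $dh_u$ by this Gaussian law at the cost of a factor $e^{C\ell}$. The vector $h_uu+\bar\sigma\xi_\perp$ then has the law of $\mu u+\bar\sigma\xi$. ∎

## B Support recovery

### B.1 Arbitrary covariance

Let $\Delta=\Sigma^{1/2}\check\theta-\mu u=Q^{-1}\Sigma^{1/2}\hat\theta-\mu u$, computed with the true covariance.

**Lemma 10.** Let $\mathcal V$ be a fixed collection of nonzero subspaces of $\mathbb R^d$, with at most $d^i$ members of each dimension $i$. Let $\log d\le\ell\le cD$. With probability at least $1-Ce^{-\ell}$,
$$\|\operatorname{proj}_V\Delta\|\le C\delta\sqrt{\dim V}\qquad\text{for all }V\in\mathcal V .$$

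*Proof.* For $(k,\sigma)\in\mathcal W$, the matrix $R=Q^{-1}Q_k=(\Sigma+\kappa I)(\Sigma+kI)^{-1}$ satisfies $\|R-I\|\le C\delta$. In the Gaussian model of Lemma 4(a), $\Delta$ becomes $\mu(R-I)u+\sigma R\xi$. The first term has norm at most $C\delta$.

If $\dim V=i$, then $\|\operatorname{proj}_VR\xi\|$ is $2$-Lipschitz in $\xi$ and has mean at most $2\sqrt i$. For any $C'$, it exceeds a large enough multiple of $\sqrt{i\ell}$ with probability at most $e^{-C'i\ell}$. Since $\sigma\sqrt\ell\le\sqrt2\,\delta$, the total failure probability is at most $Ce^{-\ell}+4de^{C\ell}\sum_{i\ge1}d^ie^{-C'i\ell}$. Take $C'$ large. ∎

*Proof of Theorem 5.* The vectors $v_j=\Sigma^{-1/2}e_j/\sqrt{(\Sigma^{-1})_{jj}}$ have unit norm. They satisfy $T_j=v_j^\top\Sigma^{1/2}\check\theta$ and $v_j^\top u=\operatorname{sign}(\theta^\star_j)\sqrt{\beta_j}$. Lemma 10 applied to their spans gives (2).

If $\Sigma$ is diagonal, then $T_j=(\lambda_j+\kappa)\hat\theta_j/\sqrt{\lambda_j}$. With probability $1-Ce^{-\ell}$, all the estimated eigenvalues are correct up to factors $1+O(\delta)$. The number $\kappa$ is increasing and homogeneous of degree one in the eigenvalues, so its estimate has the same relative accuracy. Thus
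$$\text{estimating }\Sigma\text{ changes }D\text{ and every }T_j\text{ by a factor }1+O(\delta). \tag{11}$$
Hence (2) persists with a larger $C_0$.

Finally, for large $C$ the condition $\mu^2D\beta_{\min}\ge C\ell$ implies both $\ell\le cD$ and $\mu\sqrt{\beta_{\min}}\ge4C_0\delta$. Then $|T_j|\ge3C_0\delta$ on $\mathcal S$ and $|T_j|\le C_0\delta$ elsewhere. ∎

### B.2 The sharp upper bound

The polynomial factor in Lemma 4(a) is too large to give the exact constant through a union bound. We instead use part (b) with one column left out. In this subsection $\Sigma$ is diagonal, $\ell=3\log d$, $\delta\to0$ and $\sigma_\star=\tau/\sqrt D$.

**Lemma 11.** Fix $M$. If $|u_j|\le M\delta$ and $0\le x\le2\sqrt{\log d}$, then for small $\delta$,
$$\mathbb P\big(|T_j-\mu u_j|>x\sigma_\star+C\delta^2\big)\le2e^{-(1-C\delta)x^2/2}+Cd^{-3},$$
where $C$ depends only on $M$.

*Proof.* Let $z=Ze_j$, and let primes denote the problem with coordinate $j$ deleted. Put $u'=u_{-j}/\|u_{-j}\|$ and $g'=Z'u'$, so that $g=u_jz+(1-u_j^2)^{1/2}g'$. The matrix $Z'(I-u'u'^\top)$ is independent of $(z,g',y)$.

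*The deleted problem.* It is overparameterized because $d-n\ge D$. Its regularization $\kappa'=\kappa e^\rho$ satisfies $|\Psi'(\rho)|\le1$, so $|\rho|\le2/D$ by (4). Therefore $D'=D+O(1)$ and $\tau'^2=\tau^2+O(\delta)$.

We apply Lemma 4(b) to this problem twice. The pair $(g',z)$ satisfies (1) with $0$ in place of $\mu$. The pair $(g',y)$ satisfies (1) with $\mu$, because $\mathbb E[g_i'y_i]=\mu(1-u_j^2)^{1/2}$. These statements, and the estimates that follow, hold outside an event of probability $Cd^{-3}$.

The first application gives $\kappa z^\top A'^{-1}z=1+O(\delta)$. With $\alpha'=A'^{-1}y$, the Sherman–Morrison identity yields
$$T_j=\frac{(\lambda_j+\kappa)\,z^\top\alpha'}{1+\lambda_jz^\top A'^{-1}z}=(1+O(\delta))\,\kappa z^\top\alpha'. \tag{12}$$

Put $\bar r=y-\mu(u'^\top Q'u')g'$ and $\nu^2=\mathbb E\bar r_i^2$. The second application gives $\kappa\alpha_0'=(\bar r+a_1y+a_2g')/n$ with $a_1,a_2=O(\delta)$. It also gives, for $\alpha_1'=\alpha'-\alpha_0'$,
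$$\kappa^2\|\alpha_1'\|^2\le\frac{\tau^2+C\delta}D-\frac{\nu^2}n. \tag{13}$$
By Bernstein's inequality, $|z^\top y|+|z^\top g'|\le Cn\delta$. Hence
$$\kappa z^\top\alpha'=U+O(\delta^2),\qquad U:=z^\top\bar r/n+\kappa z^\top\alpha_1'. \tag{14}$$

*The tail of $U$.* Let $\mathcal H$ be the event that (13) holds and $\|z\|^2\le(1+C\delta)n$. Conditionally on $(z,g',y)$, the law of $\alpha'$ is invariant under orthogonal maps fixing $g'$ and $y$. So $\alpha_1'$, given its norm, is uniform on a sphere in a space of dimension $n-2$. A uniform unit vector $\omega\in\mathbb R^{n-2}$ satisfies $\mathbb Ee^{a^\top\omega}\le e^{\|a\|^2/(2(n-2))}$. Consequently
$$\mathbb E\big[e^{\lambda\kappa z^\top\alpha_1'}1_{\mathcal H}\mid z,g',y\big]\le\exp\Big\{\frac{\lambda^2}2\Big(\frac{\tau^2+C\delta}D-\frac{\nu^2}n\Big)\Big\}.$$

The variables $z_i\bar r_i$ are independent and sub-exponential with mean $\mu u_j$. The variable $z_i$ is within $O(|u_j|)$ in $L^4$ of $(1-u_j^2)^{1/2}z_i-u_jg_i'$, which is standard Gaussian and independent of $(g_i,y_i)$. Likewise $g_i'$ is within $O(|u_j|)$ of $g_i$. Thus $\mathbb Ez_i^2\bar r_i^2=\nu^2+O(\delta)$.

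Let $|\lambda|\le2\sqrt{\log d}/\sigma_\star$, so that $|\lambda|/n\le C\delta$. A second-order expansion of the moment generating function gives
$$\mathbb Ee^{\lambda(z^\top\bar r/n-\mu u_j)}\le\exp\{\lambda^2(\nu^2+C\delta)/(2n)\}.$$
Multiplying the two bounds cancels $\nu^2$:
$$\mathbb E\big[e^{\lambda(U-\mu u_j)};\mathcal H\big]\le\exp\{(1+C\delta)\lambda^2\sigma_\star^2/2\}.$$
The choice $\lambda=\pm x/\sigma_\star$ gives $\mathbb P(|U-\mu u_j|>x\sigma_\star,\ \mathcal H)\le2e^{-(1-C\delta)x^2/2}$. When $|U-\mu u_j|\le x\sigma_\star$, we have $U=O(\delta)$. Then (12) and (14) give $T_j=U+O(\delta^2)$. ∎

*Proof of Theorem 6, upper bound.* Note that $\sigma_\star\sqrt{\log d}\asymp\delta$. For $N\in\{d,t\}$, let $x_N^2=2(\log N+\log\log d)/(1-C\delta)$. Then $x_N=\sqrt{2\log N}+o(\sqrt{\log d})$.

Apply Lemma 11 with $x_d$ outside $\mathcal S$, and with $x_t$ to those $j\in\mathcal S$ with $|u_j|\le M\delta$. By assumption, $\mu|u_j|\ge\sqrt{1+\epsilon}\,\sigma_\star(\sqrt{2\log d}+\sqrt{2\log t})$ on $\mathcal S$. For the other $j\in\mathcal S$, (2) gives $|T_j|\ge(\mu M-C_0)\delta$. Take $M$ large. By a union bound, with probability tending to one,
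$$\max_{j\notin\mathcal S}|T_j|\le(1+o(1))\,\sigma_\star\sqrt{2\log d},\qquad \min_{j\in\mathcal S}|T_j|\ge(\sqrt{1+\epsilon}-o(1))\,\sigma_\star\sqrt{2\log d}.$$
This proves the claim for known $t$.

For unknown $t$, note that $\sqrt d\,\hat\sigma=\|Q^{-1}\Sigma^{1/2}\hat\theta\|$. In the Gaussian model of Lemma 4(a), this norm is $(1+O(\delta))\|\mu u+\sigma\xi\|$. For any $C'$, we have $\|\xi\|=\sqrt d+O(\sqrt\ell)$ with probability $1-e^{-C'\ell}$. Also $\sigma\sqrt d\gtrsim\sqrt{d/n}\to\infty$. Lemma 4(a) therefore gives $\hat\sigma/\sigma_\star\to1$ in probability, so the threshold falls between the two bounds.

By (11), estimating $\Sigma$ affects neither conclusion. ∎

### B.3 The lower bound

*Proof of Theorem 6, lower bound.* Let $t'=\lceil t/\log t\rceil$. Obtain $\mathcal S_0$ from $\mathcal S$ by removing $t'$ indices with the smallest $|u_j|$. Then $t'\beta_{\min}\le1-\|u_{\mathcal S_0}\|^2\le t'/t$. For each $V\subseteq\mathcal S_0^c$ of size $t'$, put
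$$u^V=\sqrt{1-t'\beta_{\min}}\ \frac{u_{\mathcal S_0}}{\|u_{\mathcal S_0}\|}+\sqrt{\beta_{\min}}\,1_V .$$
These are $t$-sparse unit vectors with smallest nonzero square $\beta_{\min}$, and $\|u^V-u\|=o(1)$ uniformly in $V$. Let $\mathcal F$ consist of the signals $\|\theta^\star\|_\Sigma\Sigma^{-1/2}u^V$. Their values of $\tau^2$ all equal that of $\theta^\star$ up to $o(1)$.

Fix $\psi$. For each $V$, apply Lemma 4(a) with $\ell=\log d$ to the event that $\psi$ returns $\mathcal S_0\cup V$. The measure $\Pi$ does not depend on $V$, so we may average over $V$ under the integral. The average success probability is at most
$$o(1)+d^{C}\sup_{\sigma:\ D\sigma^2\ge\tau^2-o(1)}p(\sigma). \tag{15}$$
Here $p(\sigma)$ is the Bayes probability of identifying a uniformly random $V$ from $\mu u^V+\sigma\xi$. We show that it is smaller than every power of $1/d$.

The coordinates in $\mathcal S_0$ carry no information about $V$. After scaling, the others are $Y_j=a1\{j\in V\}+\xi_j$. With $\epsilon_0=\epsilon/5$, eventually
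$$a=\mu\sqrt{\beta_{\min}}/\sigma\le(1-2\epsilon_0)\big(\sqrt{2\log d}+\sqrt{2\log t}\big).$$
The Bayes rule selects the $t'$ largest $Y_j$. Put $b=(1-\epsilon_0)\sqrt{2\log d}$. If the rule succeeds, then either all $d-t$ observations outside $V$ are at most $b$, or all $t'$ observations in $V$ exceed $b$. Writing $\bar\Phi$ for the Gaussian tail,
$$p(\sigma)\le(1-\bar\Phi(b))^{d-t}+\bar\Phi(b-a)^{t'} .$$
Eventually $\bar\Phi(b)\ge d^{-1+\epsilon_0}$, so the first term is at most $\exp(-d^{\epsilon_0}/2)$. For the second term there are two cases.

- If $t\le d^{\epsilon_0^2/4}$, then $b-a\ge\frac{\epsilon_0}2\sqrt{2\log d}$. The term is at most $d^{-\epsilon_0^2t'/4}$, and $t'\to\infty$.
- If $t>d^{\epsilon_0^2/4}$, we use $b-a\ge-(1-2\epsilon_0)\sqrt{2\log t}$. Eventually $\bar\Phi(b-a)\le1-t^{-1+\epsilon_0}$, so the term is at most $\exp(-t^{\epsilon_0}/\log t)$.

In both cases (15) tends to zero. ∎

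## C Least squares on the recovered direction

*Proof of Theorem 8.* Given Lemma 10, we follow the usual argument for penalized model selection (Birgé and Massart, 2001). Apply the lemma to the subspaces $\operatorname{span}\{\Sigma^{1/2}e_j:j\in J\}$, for all nonempty $J$. On the resulting event, for a universal $C_2$,
$$|\langle\Delta,\Sigma^{1/2}v\rangle|\le C_2\delta\sqrt{\|v\|_0}\,\|v\|_\Sigma\qquad\text{for all }v.$$

Take $C_1\geq4C_2^2$ and put $\theta^\circ=\mu\theta^\star/\|\theta^\star\|_\Sigma$. For any $\theta$, let $a=\|\bar\theta-\theta^\circ\|_\Sigma$ and $b=\|\theta-\theta^\circ\|_\Sigma$. The optimality of $\bar\theta$ gives
$$\begin{aligned}a^2+C_1\delta^2\|\bar\theta\|_0&\le b^2+C_1\delta^2\|\theta\|_0+2\langle\Delta,\Sigma^{1/2}(\bar\theta-\theta)\rangle\\&\le b^2+C_1\delta^2\|\theta\|_0+C_1\delta^2(\|\bar\theta\|_0+\|\theta\|_0)+\tfrac12(a^2+b^2).\end{aligned}$$
Hence $a^2\le3b^2+4C_1\delta^2\|\theta\|_0$. Rescaling by $\|\theta^\star\|_\Sigma/\mu$ yields
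$$L_0:=\min_{\gamma\in\mathbb R}L(\gamma\bar\theta)\le\inf_\theta\big\{3L(\theta)+4C_1\mu^{-2}\|\theta^\star\|_\Sigma^2\,\delta^2\|\theta\|_0\big\}.$$

If $\bar\theta=0$, the risk equals $L_0$. Otherwise, regress $y'$ on the Gaussian variable $x'^\top\bar\theta$. The population residual is independent of this variable and has variance $L_0+\sigma_0^2$. Since $\mathbb E[1/\chi_m^2]=1/(m-2)$,
$$\mathbb E\,L(\hat\theta_{\rm post})=L_0+\frac{L_0+\sigma_0^2}{m-2}\le2L_0+\frac{\sigma_0^2}{m-2}.\qquad∎$$

## D Background calculations

Write $q_j=\lambda_j/(\lambda_j+\kappa)$, so that $\sum_jq_j=n$ and $D=\sum_jq_j(1-q_j)$.

*Proof of Lemma 2.* The bound $D\le\min(n,d-n)$ follows from $q_j(1-q_j)\le\min(q_j,1-q_j)$. For every integer $k<d$,
$$D\ge(1-q_{k+1})\sum_{j>k}q_j\ge(1-q_{k+1})(n-k).$$

In part 1, $q_j\ge q_{k+1}\lambda_j/\lambda_{k+1}$ for $j>k$. Summing gives $n\ge bnq_{k+1}$, so $q_{k+1}\le1/b$.

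In part 2, $2nq_{2n}\le n$ gives $\lambda_{2n}\le\kappa$. For $k=\lfloor n/2\rfloor$ we then have $\lambda_{k+1}\le4^a\kappa$, so $1-q_{k+1}\ge1/(1+4^a)$. ∎

*Proof of Corollary 7.* The spike contributes at most $n^r=o(n)$ to $\sum_jq_j$. Hence $q_j\sim n/d\to0$ outside the spike, which gives $D\sim n$. The eigenvalues outside the spike tend to one, so $\kappa\sim d/n$ and $\lambda_1/\kappa\sim n^{1-q-r}$. Within the spike, therefore, $q_j\to1$ if $q<1-r$ and $q_j\to0$ if $q>1-r$. Substituting these limits into $\eta=\sum_j\beta_j(1-q_j)^2$ proves the claim. ∎
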